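# Thresholding, a Simpler Proof that FOIL Gain is Sortable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dain, Cunningham and Boyer, first proved by Sudan, that FOIL gain is sortable. Suppose the levels of a categorical feature are listed by decreasing ratio of positive to negative patterns. Then every subset of levels with maximum gain is a prefix of the list, unless all the ratios are equal, in which case all subsets tie. The proof compares an optimal subset with one explicit prefix, using the inequality $u \ge 1+\ln u$ once. It needs no continuous relaxation, exchange procedure, differentiation or auxiliary lemma.

## 1 Introduction

The rule learner IREP++ [5] builds rules from literals that test whether a categorical feature lies in a given set of levels. It chooses the set by maximizing Quinlan's FOIL gain [7]. A feature with $m$ levels offers $2^m$ sets, but after the levels are sorted only the $m$ nonempty prefixes have to be examined. This property, called sortability, is the main theorem of [5]. The proof given there is due to Sudan, and it is the only proof written for FOIL gain that we know of.

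Similar theorems are known for other scores. Breiman et al. [2] treat concave impurity measures, Chakravarty, Orlin and Rothblum [3] treat concave partitioning costs, and Angelim and Leite [1, Proposition B.1] treat a log-loss gain that scores both sides of a split. Neill [6] treats quasi-convex functions of two additive statistics.

Our starting point is an idea used by Chou [4] for decision trees and, in the form closest to ours, by Speakman et al. [8] for scan statistics. If the parameters fitted to a solution are held fixed, each level can be judged separately. What we add is an explicit weight for each level that does this for FOIL gain. With these weights the whole theorem, including ties and zero counts, reduces to two inequalities and their equality cases.

## 2 Proof Overview

Number the levels that occur in the data $1,\dots,m$. Each pattern has exactly one level. Level $i$ has $p_i\ge 0$ positive and $n_i\ge 0$ negative patterns, with $q_i=p_i+n_i>0$. For a set $S$ of levels write

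$$p(S)=\sum_{i\in S}p_i,\qquad q(S)=\sum_{i\in S}q_i .$$

If $S$ is nonempty, its *precision* is $r(S)=p(S)/q(S)$. Let $r_0$ be the precision of the set of all levels. The definition of FOIL gain requires at least one positive pattern, so $r_0>0$. The gain of $S$ is

$$G(S)=p(S)\ln\frac{r(S)}{r_0}, \tag{2.1}$$

with the usual convention that $G(S)=0$ when $p(S)=0$. The base 2 logarithm used in [5] changes $G$ only by a positive constant factor.

We sort the levels so that $p_1/q_1\ge\dots\ge p_m/q_m$, breaking ties arbitrarily. This is the same as sorting by $p_i/n_i$, read as $\infty$ when $n_i=0$. A *prefix* is a set $\{1,\dots,k\}$.

Given an optimal set $S$ of precision $r$, we assign level $i$ the weight

$$\Big(1+\ln\frac{r}{r_0}\Big)p_i-rq_i .$$

The weights of the levels in $S$ add up to $G(S)$. The levels of non-negative weight form a prefix $T$, and no set has greater total weight than $T$. Finally, the gain of $T$ is at least its total weight. Hence $T$ is at least as good as $S$, and the equality cases show that $T$ is $S$. The complete proof is in Appendix A.

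## 3 Differences Between This Proof and Earlier Proofs

**3.1 Handling of Fractional Levels** Sudan's proof extends the gain from subsets to the cube $[0,1]^m$. It repeatedly transfers mass between coordinates until at most one is fractional [5, Theorem A.1]. A change of variables and a second derivative calculation then remove that coordinate [5, Theorem A.2]. The fractional coordinate appears because the transfers hold the number of positive patterns fixed. We let this number change and move from $S$ to a prefix in one step, so the relaxation and both intermediate theorems become unnecessary.

**3.2 Handling of Convexity** The existence of an optimal prefix can also be deduced from Neill's theorem [6], which concerns quasi-convex scores that are monotone in one of their two statistics. FOIL gain is not monotone in $p$ for fixed $q$, so one first replaces it by its positive part. One must then verify monotonicity and quasi-convexity in two variables, and a self-contained account must prove the general theorem as well. Our proof has none of these steps. All the analysis it needs is the one-variable inequality $u\ge 1+\ln u$.

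**3.3 Choice of Weights** Speakman et al. [8] work with scores defined as the maximum, over a parameter, of an additive function of the subset. They find the parameter values at which each element contributes positively and use these to list candidate subsets. FOIL gain is not defined in this way, so applying their method means first representing it as such a maximum. We use the same principle but need only one additive function, which we write down directly. There is no parameter to optimize or track, and the sign of each weight is visibly determined by $p_i/q_i$.

**3.4 Ties and Zero Counts** The inequalities in Sudan's proof are weak. As written they produce an optimal prefix without excluding other optimal sets. Our equality cases show that every optimal set is a prefix, unless all levels have the same precision. That exception is necessary, since every set then has gain zero. We also never divide by an individual $p_i$ or $n_i$, so levels containing only one class need no separate treatment.

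## 4 Summary

Sortability of FOIL gain follows from a single comparison between an optimal set and a prefix. The comparison also identifies the cut point. Unless all levels have the same precision, an optimal set of precision $r$ consists of exactly the levels whose precision is at least $r/(1+\ln(r/r_0))$.

## A Proof that Optimal Subsets are Prefixes

We keep the notation and assumptions of Section 2. We use the standard fact that

$$u\ge 1+\ln u\quad\text{for all } u>0,\text{ with equality only at } u=1. \tag{A.1}$$

**THEOREM A.1.** *If all levels have the same precision, then every set has gain zero, so every prefix is optimal. Otherwise every set that maximizes $G$ is a prefix.*

*Proof.* In the first case every nonempty set has precision $r_0$, and the claim follows. In the second case $p_1/q_1>r_0$, so the maximum gain is positive. Let $S$ attain it, and put

$$r=r(S),\qquad c=1+\ln\frac{r}{r_0}>1,\qquad T=\{\,i: cp_i-rq_i\ge 0\,\}.$$

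The set $T$ consists of the levels with $p_i/q_i\ge r/c$, so it is a prefix. It contains level 1 because $p_1/q_1\ge r$, so $p(T)>0$. Since $r\,q(S)=p(S)$, we have

$$
\begin{aligned}
G(S)=\sum_{i\in S}(cp_i-rq_i)
&\le\sum_{i\in T}(cp_i-rq_i)=p(T)\Big(c-\frac{r}{r(T)}\Big)\\
&\le p(T)\Big(c-1-\ln\frac{r}{r(T)}\Big)=G(T).
\end{aligned}
\tag{A.2}
$$

The first inequality holds because $T$ selects exactly the non-negative terms. The second is (A.1) with $u=r/r(T)$.

As $S$ is optimal, both are equalities. Equality in the first means that $S$ contains no negative term, so $S\subseteq T$. Equality in the second means that $r(T)=r$. The equation $G(S)=G(T)$ now reads $(c-1)\,r\,q(S)=(c-1)\,r\,q(T)$, so $q(S)=q(T)$. Every $q_i$ is positive, and therefore $S=T$. ∎

This completes the proof of sortability. The continuous version considered in [5] is not needed for it, but follows from the same lines. For $x\in[0,1]^m$ put $p(x)=\sum_i x_ip_i$ and $q(x)=\sum_i x_iq_i$, and define $r(x)$ and $G(x)$ as before.

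**THEOREM A.2.** *If the levels do not all have the same precision, then every maximizer of $G$ on $[0,1]^m$ is the indicator vector of a prefix.*

*Proof.* Repeat the argument with a maximizer $x$ in place of $S$, so that the first sum in (A.2) becomes $\sum_i x_i(cp_i-rq_i)$. The first inequality still holds because $0\le x_i\le1$, and equality forces $x_i=0$ outside $T$. As before $q(x)=q(T)$, which forces $x_i=1$ on $T$. ∎
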